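# Least nonlinear loss of mutual information for a sampled fiber channel with given memory at large SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersion reduces the loss of mutual information caused by the Kerr effect, but it gives the channel memory. We ask how small the loss can be if all group delays stay within a window of $m\gg1$ symbols. We consider the sampled nonlinear Schrödinger channel (signal, noise and receiver share one band) with Gaussian input and arbitrary lossless dispersion, in the leading order at large signal-to-noise ratio (SNR). At any fixed nonlinearity, the least loss per symbol is of order $\log m/m$ for links built from one dispersion law, and of order $1/m$ for two or more laws. For the coefficient $g$ of the first nonlinear correction we find sharp constants. A uniform fiber has $g\sim2\log m/m$, and the optimum for one law is $\log m/m$. For arbitrary all-pass filters whose impulse responses also fit asymptotically in the window, the optimum is $1.149\ldots/m$. We prove that at weak nonlinearity the first correction gives the loss with a relative error that is small uniformly in the link and in the number of symbols.

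## I. Introduction

Hamiltonian evolution conserves entropy, so the Kerr effect alone destroys no information. A loss appears when noise is added along the fiber, because the nonlinearity deforms the noise from different points in different ways. For an input $X$ and an output $Y$, this loss is seen in the mutual information $I=H[Y]-H[Y|X]$. A linear channel with $M$ complex Gaussian symbols has $I=M\log(1+\mathrm{SNR})$ [2]. For the sampled nonlinear channel this value is an upper bound, whatever all-pass filters are inserted in the line [3].

Terekhov, Reznichenko and Turitsyn [1] obtained for a uniform fiber at large SNR

$$
I/M\approx\log\mathrm{SNR}-\frac{\tilde\gamma^2}{3}\,g(\tilde\beta).\tag{1}
$$

Here $\tilde\gamma$ and $\tilde\beta$ are the dimensionless nonlinearity and dispersion, and $g$ decreases as $\log\tilde\beta/\tilde\beta$. An earlier perturbative treatment is Ref. [4]. The nondispersive channel, the optimal input and the case of small dispersion were studied in Refs. [5–7].

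The decrease of $g$ has a price. A pulse spreads over a number of symbols proportional to $\tilde\beta$, and the terminals must handle this memory. Achievable rates for a prescribed dispersion map were calculated in Ref. [8]. The work closest to our question is Ref. [9], which compares three maps and finds that per-channel compensation can both shorten the memory and raise the rate. These papers treat cross-phase modulation in specified links with specified receivers. We know of no earlier result that minimizes the loss over all links with a given memory.

In this work we ask whether the law $\log\tilde\beta/\tilde\beta$ is the best that a given memory allows. We show that it is not. Varying the strength of the dispersion along the link can halve $g$, and no single dispersion law can do better. A second law removes the logarithm. The optimum for general filters is expressed through the autoconvolution constant of additive number theory [10, 11]. A nonperturbative estimate transfers the orders of magnitude to any fixed nonlinearity.

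Section II defines the channel. Section III compares the loss with its first correction, and Section IV solves the optimization problem. The longer proofs are in the Supplementary Materials that follow the Conclusion.

## II. Channel model and the mutual information at small noise power

We use the channel with $M$ periodic samples, on which the normalization factor $\Lambda_1$ is evaluated in Ref. [1]. Signal, noise and receiver have the same bandwidth $W$. We measure the distance $z\in[0,1]$ in units of the length $L$, time in symbol periods $2\pi/W$, and power in units of the average power $P_{ave}$. The frequency is $x=\omega/W\in[-\frac12,\frac12)$, and $\tilde\gamma=\gamma LP_{ave}>0$.

A *link* is specified by its accumulated dispersion phase $\phi(z,x)$, a real measurable function that is Lipschitz in $x$. Jumps in $z$ represent lumped all-pass filters. Let $U_z$ multiply the discrete Fourier transform by $e^{i\phi(z,x)}$. Writing the field as $U_zu$, we have

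$$
\partial_zu=\tilde\gamma N_z(u)+\eta,\qquad N_z(u)=iU_z^{-1}\big(|U_zu|^2\,U_zu\big).\tag{2}
$$

The cubic term is taken sample by sample, and $\eta$ is complex white noise of intensity $1/\mathrm{SNR}$. The output is $Y=u(1)$. The input $X=u(0)$ has independent standard complex Gaussian components, and $\langle\cdot\rangle$ denotes the average over it.

Let $\Phi(z)$ be the noiseless solution and $J(z)=\partial\Phi(z)/\partial X$ its real $2M\times2M$ Jacobian. To first order, the noise referred to the input is $\int J^{-1}\eta\,dz$. The normalization factor of the conditional probability is therefore $\Lambda=(\mathrm{SNR}/\pi)^M(\det\Sigma)^{-1/2}$, with $\Sigma$ given below. The leading-order formula $I=H[X]-M+\langle\log\Lambda\rangle$ of Ref. [1] becomes

$$
I=M\log\mathrm{SNR}-D,\qquad D=\tfrac12\langle\log\det\Sigma\rangle,\qquad \Sigma=\int_0^1J^{-1}J^{-T}dz.\tag{3}
$$

We take Eq. (3) as the definition of the loss $D$. It contains all orders in $\tilde\gamma$.

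*The model of the memory.* The group delay is $\partial_x\phi/2\pi$. A link has *memory $m$* if all its group delays lie in $[-m/2,m/2]$, that is,

$$
|\partial_x\phi(z,x)|\le\pi m\quad\text{for all }z.\tag{4}
$$

A link uses *$r$ laws* if $\phi=\sum_{j=1}^rB_j(z)\phi_j(x)$, where the laws $\phi_j$ and the maps $B_j$ are arbitrary.

Adding a function of $x$ to $\phi$ is a unitary change of variables and leaves $D$ unchanged. We may thus represent the uniform fiber with $\tilde\beta=\beta LW^2$ by $\phi=\tilde\beta(z-\frac12)x^2$. It uses one law and has memory $m=\tilde\beta/2\pi$.

If the group delay varies very rapidly with frequency, the impulse response $h_z$ can extend beyond the window (4). We measure this by the *leakage*

$$
\lambda=\int_0^1dz\sum_{|t|>m/2}|h_z(t)|^2,\qquad h_z(t)=\int_{-1/2}^{1/2}e^{i\phi(z,x)-2\pi itx}dx,\quad t\in\mathbb Z.\tag{5}
$$

## III. Nonlinear loss and its first correction

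Let $G(z,z')=\min(z,z')-zz'$. Up to sign this is the Green function of Ref. [1], and $\iint G=1/12$. Define

$$
g_M=\frac{12}{M}\iint G(z,z')\sum_{j,l}\big|(U_zU_{z'}^{-1})_{jl}\big|^4dz\,dz'.\tag{6}
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $M$, every measurable family of unitary matrices $U_z$ in Eq. (2) and every $\tilde\gamma>0$,*

$$
\Big|\frac DM-\frac{\tilde\gamma^2}{3}g_M\Big|\le C(\tilde\gamma^3+\tilde\gamma^4)\,g_M.\tag{7}
$$

The proof is in Sections S1 and S2. The remainder in Eq. (7) is proportional to $g_M$. This is what the optimization requires, since we shall make $g_M$ small at fixed $\tilde\gamma$.

Extend $\phi$ periodically in $x$ and put

$$
\Theta_z=\phi(z,x+a+b)-\phi(z,x+a)-\phi(z,x+b)+\phi(z,x).
$$

In Eq. (6), the quantity $M^{-1}\sum_{j,l}|\cdot|^4$ is a Riemann sum for the integral of $e^{i(\Theta_z-\Theta_{z'})}$ over $x,a,b\in[-\frac12,\frac12)$. As $M\to\infty$, $g_M$ therefore tends to

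$$
g=12\iint G\int e^{i(\Theta_z-\Theta_{z'})}dx\,da\,db\,dz\,dz'=12\iint G\sum_t|h_{zz'}(t)|^4\,dz\,dz'.\tag{8}
$$

Here $h_{zz'}$ is the impulse response (5) for the phase $\phi(z,x)-\phi(z',x)$. Since $\sum_t|h_{zz'}|^2=1$, we have $0\le g\le1$.

## IV. Least loss at given memory

**Theorem 2.** *For links of memory $m$, the following holds as $m\to\infty$.*

*(a) Over links with one law,*

$$
\inf g=(1+o(1))\frac{\log m}{m}.\tag{9}
$$

*The parabolic law $\phi=\pi mB(z)x^2$ approaches this value. If $B$ sweeps back and forth across $[-1,1]$ a fixed number $N$ of times with slope $\pm2N$, then*

$$
g=\Big(1+\frac2{N^2}-\frac{\mathbf 1_{N\ \mathrm{odd}}}{N^4}\Big)\frac{\log m}{m}+O_N\Big(\frac1m\Big).\tag{10}
$$

*The uniform fiber is the case $N=1$, with coefficient $2$.*

*(b) Every link has $g\ge(\frac34-o(1))/m$. There are links with two laws and $g\le C/m$.*

*(c) Every family of links with leakage $\lambda\to0$ has*

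$$
g\ge\frac{2\mu-o(1)}{m},\qquad \mu=\inf_f\int(f*f)^2,\tag{11}
$$

*where $f$ ranges over probability densities on $[-\frac12,\frac12]$. Some family with $\lambda\to0$ attains $g=(2\mu+o(1))/m$.*

The proof is in Sections S3 and S4. White [11] proved that the infimum in Eq. (11), taken even over signed $f$, is at least $0.574635$. In his appendix he evaluates a positive trial function with value below $0.57465$. Hence $2\mu=1.149\ldots$

The logarithm has a simple origin. A nonlinear beat at frequency offset $a$ averages out according to the number of distinguishable patterns $\exp i[\phi(z,x+a)-\phi(z,x)]$ that occur along the link. One law produces at most about $2m|a|$ patterns, and $\int da/(2m|a|)$ gives Eq. (9). Two laws can produce of order $(ma)^2$ patterns, and the integral then converges.

We now return to the full loss. Let $\ell=\limsup_{M\to\infty}D/M$; the lower limit would serve equally well. Let $\ell_r(m)$ be the infimum of $\ell$ over links of memory $m$ with $r$ laws, and $\ell_\infty(m)$ the infimum over all links of memory $m$.

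**Theorem 3.** *There are absolute positive constants $c$, $C$, $m_0$ such that, for all $\tilde\gamma>0$ and $m\ge m_0$, each of the numbers*

$$
\frac{m\,\ell_1(m)}{\log m},\qquad m\,\ell_2(m),\qquad m\,\ell_\infty(m)
$$

*lies between $c\min(1,\tilde\gamma^2)$ and $C(\tilde\gamma^2+\tilde\gamma^4)$. For $\tilde\gamma\le1$ one has $\ell=\frac13\tilde\gamma^2g\,(1+O(\tilde\gamma))$ uniformly in the link.*

*Proof.* The upper bounds and the last statement follow from Theorems 1 and 2.

For the lower bounds, use Eq. (7) to choose an absolute $\gamma_0>0$ such that $D/M\ge\tilde\gamma^2g_M/6$ for $\tilde\gamma\le\gamma_0$. Cut the link into $n=\lceil\tilde\gamma/\gamma_0\rceil$ equal pieces. After rescaling $z$, each piece is a link with the same memory and the same laws. Its nonlinearity $\tilde\gamma/n$ lies between $\min(\tilde\gamma,\gamma_0/2)$ and $\gamma_0$.

The noiseless flow preserves volume and norm, so every piece has a standard Gaussian input. Concavity of $\log\det$ and $\det J=1$ then show that $D$ is at least the mean of the losses of the pieces. Apply Theorem 2(a,b) to each piece. ∎

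As an illustration, the link with $\tilde\beta=200$ in Ref. [1] has $m\approx32$. The ratio $\log m/\mu$ of the leading terms for the uniform and optimal links is then about 6. For a band 40 times wider it is about 19. These numbers are only indicative, since the remainders need not be small at moderate $m$.

The comparison is made at equal memory. The map with $N$ sweeps needs a local dispersion $N$ times larger than that of the uniform fiber. Equation (10) is therefore consistent with the known disadvantage of dispersion management in a given type of fiber [9]. The links constructed for (b) and (c) contain many ideal filters and serve only to show that the bounds are attained.

## V. Conclusion

For the sampled channel with Gaussian input at large SNR, we have determined how the least nonlinear loss depends on the memory. At every fixed nonlinearity, the logarithm found in Ref. [1] is unavoidable with one dispersion law and removable with two. At weak nonlinearity the constants of Theorem 2 hold for the full loss up to a factor $1+O(\tilde\gamma)$.

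We have not found the sharp constants at strong nonlinearity. We make no claim about finite SNR or about receivers that collect light outside the signal band.

# Supplementary Materials

In Sections S1 and S2, $\|\cdot\|$ is the Hilbert–Schmidt norm, a dot is $d/dz$, and a bar over a matrix is its integral over $z\in[0,1]$. The letter $C$ denotes absolute constants.

## S1. Estimate of the determinant

We use four standard facts about real symmetric matrices [12].

1. For smooth $f$, the derivative $Df(K)$ multiplies the entry $(j,l)$ in the eigenbasis of $K$ by the divided difference $f[k_j,k_l]$.
2. The Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$.
3. Klein's inequality: $\operatorname{tr}\rho(\log\rho-A)\ge\operatorname{tr}(\rho-e^A)$ for $\rho>0$.
4. Along a path of positive matrices, $\|\log A_1-\log A_0\|\le\int\|A^{-1/2}dA\,A^{-1/2}\|$. The integrand is invariant under congruence.

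**Lemma.** *Let $S(z)$ be bounded and measurable and $K(z)$ Lipschitz, both real symmetric. Suppose that $\operatorname{tr}S=0$ and that the spectrum of $K$, with multiplicities, is symmetric about zero. Let $\dot J=SJ$, $J(0)=1$, and $\Sigma=\int J^{-1}J^{-T}$. Put*

$$
\kappa^2=\int\|K\|^2,\qquad\varepsilon^2=\|\bar K\|^2+\int\big(\|\dot K-S\|^2+\|SK\|^2+\|K^2\|^2\big).
$$

*Then, in any dimension, $\big|\frac12\log\det\Sigma-\kappa^2\big|\le C(\kappa\varepsilon+\varepsilon^2)$.*

*Proof. Change of variables.* Let $\theta(k)=\frac18\tanh8k$, $f=e^\theta$, $T=\theta(K)$, $E=e^T$ and $\Pi=e^{-2T}$. Then $\operatorname{tr}T=0$, the eigenvalues of $T$ lie in $[-\frac18,\frac18]$, and

$$
\|T\|\le\|K\|,\qquad\|T-K\|\le C\|K^2\|,\qquad\int\operatorname{tr}|T|^3\le\kappa\varepsilon.\tag{12}
$$

The matrix $\tilde J=E^{-1}JE(0)$ solves $\dot{\tilde J}=R\tilde J$ with $R=E^{-1}(SE-\dot E)$, and $\operatorname{tr}R=0$. Write

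$$
SE-\dot E=S(E-1)+\big(S-Df(K)[S]\big)-Df(K)[\dot K-S].
$$

We have $|f(k)-1|\le C|k|$, $|f[k,k']-1|\le C(|k|+|k'|)$ and $|f[k,k']|\le C$. Fact 1 then gives $\int\|R\|^2\le C\varepsilon^2$. Moreover,

$$
\det\Sigma=\det\bar A,\qquad A=\tilde J^{-1}\Pi\tilde J^{-T},\qquad\det A=1.
$$

*Lower bound.* Apply Fact 4 to the path $s\mapsto\tilde J(s)^{-1}\Pi(z)\tilde J(s)^{-T}$, $0\le s\le z$. Its speed is at most $C\|R(s)\|$, so $\|\log A(z)+2T(z)\|\le C\varepsilon$.

Put $Z=-2(T-\bar T)$. Its eigenvalues lie in $[-\frac12,\frac12]$, and $\bar Z=0$. Apply Fact 3 to $\rho=1+Z$ and $\log A-\log\bar A$, and integrate over $z$. By Fact 2 the integral of the right side is nonnegative. Hence

$$
\log\det\bar A\ge\int\operatorname{tr}(Z\log A)-\int\operatorname{tr}(1+Z)\log(1+Z).
$$

Now use $(1+y)\log(1+y)\le y+y^2/2+|y|^3$ for $|y|\le\frac12$, the identity $\int\operatorname{tr}(-2TZ)=\int\|Z\|^2$, and Eq. (12):

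$$
\log\det\Sigma\ge\tfrac12\int\|Z\|^2-C\kappa\varepsilon=2\int\|T\|^2-2\|\bar T\|^2-C\kappa\varepsilon\ge2\kappa^2-C(\kappa\varepsilon+\varepsilon^2).
$$

*Upper bound.* The argument is a differential form of Feynman's variational bound for a path integral. The matrix $\Gamma=\tilde J\big(\int_0^zA\big)\tilde J^T$ satisfies

$$
\dot\Gamma=R\Gamma+\Gamma R^T+\Pi,\qquad\det\Gamma(1)=\det\Sigma.
$$

Set

$$
\Gamma_0=\int_0^z\Pi,\qquad\Delta=\Gamma^{-1}-\Gamma_0^{-1},\qquad\Omega=\Gamma_0-\Gamma_0\bar\Pi^{-1}\Gamma_0,
$$

$$
\mathcal E=\log\det\Gamma-\log\det\Gamma_0+\operatorname{tr}\Omega\Delta.
$$

Here $0\le\Omega\le\Gamma_0\le e^{1/4}$ and $\Omega(1)=0$. Since $\Gamma=\Gamma_0+O(z^2)$, we have $\mathcal E(0+)=0$. The difference of the two logarithms has derivative $\operatorname{tr}\Pi\Delta$, and

$$
\dot\Omega+\Pi=\Pi\Gamma_0^{-1}\Omega+\Omega\Gamma_0^{-1}\Pi,
$$

$$
\dot\Delta=-\Gamma^{-1}R-R^T\Gamma^{-1}-\Delta\Pi\Gamma_0^{-1}-\Gamma_0^{-1}\Pi\Delta-\Delta\Pi\Delta.
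$$

It follows that

$$
\begin{aligned}
\dot{\mathcal E}&=-\operatorname{tr}\Omega\Delta\Pi\Delta-2\operatorname{tr}\Omega\Delta R-2\operatorname{tr}\Omega\Gamma_0^{-1}R\\
&\le\operatorname{tr}\Pi^{-1}R\Omega R^T+2\operatorname{tr}(\Gamma_0-z\bar\Pi)\bar\Pi^{-1}R.
\end{aligned}
$$

In the last step we completed the square $\|(\Pi^{1/2}\Delta+\Pi^{-1/2}R)\Omega^{1/2}\|^2$ and used $\operatorname{tr}R=0$. Since $\|\Gamma_0-z\bar\Pi\|\le2\int\|\Pi-1\|\le C\kappa$, integration gives

$$
\log\det\Sigma\le\log\det\bar\Pi+C(\kappa\varepsilon+\varepsilon^2).
$$

Finally, by Eq. (12),

$$
\log\det\bar\Pi\le\operatorname{tr}(\bar\Pi-1)=\int\operatorname{tr}(e^{-2T}-1+2T)\le2\kappa^2+C\kappa\varepsilon.\qquad∎
$$

## S2. Averaging over the input signal

We now prove Theorem 1. In the coordinates $v=U_zu$, the derivative of $N_z$ is $V_z+S_z$, where

$$
(V_zh)_j=2i|v_j|^2h_j,\qquad(S_zh)_j=iv_j^2h_j^*.
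$$

As real matrices, $V_z$ is antisymmetric, while $S_z$ is symmetric and anticommutes with multiplication by $i$. Both have zero trace, and $N_z(u)$ is orthogonal to $u$. Thus $\Phi(z)$ is standard Gaussian for every $z$.

*A Gaussian estimate.* Let $P(u)$ be a matrix whose entries are real parts of holomorphic quadratic forms in $u$. For standard Gaussian $u$ and every $z$,

$$
\big\langle\|S_zP\|^2+\|V_zP\|^2+\|N_z\cdot\nabla P\|^2\big\rangle\le C\langle\|P\|^2\rangle.\tag{13}
$$

To prove this, work in the coordinates $v$. An entry is $p=\operatorname{Re}\sum t_{jl}v_jv_l$ with $t$ symmetric, and $\langle p^2\rangle=\sum|t_{jl}|^2$.

The matrices $S_z$ and $V_z$ are block diagonal, with blocks of operator norm at most $2|v_j|^2$. The first two terms are therefore bounded by the Cauchy–Schwarz inequality and the estimate $\langle p^4\rangle\le81\langle p^2\rangle^2$ for Gaussian quadratics [13].

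For the third term,

$$
N_z\cdot\nabla p=\operatorname{Re}\sum_{j,l}it_{jl}(|v_j|^2+|v_l|^2)v_jv_l.
$$

The phases of the $v_j$ are independent and uniform, so terms with different unordered pairs $\{j,l\}$ are orthogonal. This proves Eq. (13).

*The main term.* At fixed $u$ define

$$
F_z=\int_0^1(\mathbf 1_{s<z}-1+s)\,S_s\,ds,\qquad\widehat F_z=\int_0^zF_s\,ds.
$$

Then $\partial_zF_z=S_z$ and $\widehat F_0=\widehat F_1=0$. Both matrices are symmetric, and Eq. (13) applies to them. Writing one factor of $F_z^2$ as an integral of $S_s$, we also obtain $\langle\|F_z^2\|^2\rangle\le C\langle\|F_z\|^2\rangle$.

Let $w=U_sU_{s'}^{-1}$, $v=U_su$ and $v'=U_{s'}u$. Wick's theorem gives

$$
\langle\operatorname{tr}S_sS_{s'}\rangle=2\operatorname{Re}\sum_{j,l}\big\langle v_j^2\,(v_l'^{\,*})^2\big\rangle(w_{jl}^*)^2=4\sum_{j,l}|w_{jl}|^4.
$$

Since $G(s,s')$ is the covariance of $\mathbf 1_{s<z}$ and $\mathbf 1_{s'<z}$ for uniform $z$,

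$$
\int\langle\|F_z\|^2\rangle dz=\frac{Mg_M}{3},\qquad\langle\|\widehat F_z\|^2\rangle\le\frac{Mg_M}3.\tag{14}
$$

*The remainder.* From now on evaluate all matrices at $u=\Phi(z)$. Let $O$ be the orthogonal solution of $\dot O=\tilde\gamma V_zO$, $O(0)=1$. Replacing $J$ by $O^TJ$ leaves $\Sigma$ unchanged and turns the generator into $S=\tilde\gamma O^TS_zO$.

We apply the Lemma with $K=\tilde\gamma O^TF_zO$. Its spectrum is symmetric because $F_z$ anticommutes with $i$. Differentiating $K$, and integrating the total derivative of $O^T\widehat F_zO$, we find

$$
\dot K-S=\tilde\gamma^2O^T\big([F_z,V_z]+N_z\cdot\nabla F_z\big)O,
$$

$$
\bar K=-\tilde\gamma^2\int O^T\big([\widehat F_z,V_z]+N_z\cdot\nabla\widehat F_z\big)O\,dz.
$$

The factors $O$ do not affect the norms of the integrands, and $\Phi(z)$ is Gaussian. Equations (13) and (14) therefore give

$$
\langle\kappa^2\rangle=\tilde\gamma^2Mg_M/3,\qquad\langle\varepsilon^2\rangle\le C\tilde\gamma^4Mg_M.
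$$

Averaging the Lemma and using the Cauchy–Schwarz inequality proves Eq. (7). ∎

## S3. Lower bounds for the function $g$

The kernel $G$ is positive semidefinite, and $\int G\,dz'=z(1-z)/2$. Apply the Cauchy–Schwarz inequality for this kernel to $e^{i\Theta_z}$ and $1$. With the probability measure $d\nu=6z(1-z)dz$, Eq. (8) gives

$$
g\ge\iint q(a,b)\,da\,db,\qquad q(a,b)=\int dx\,\Big|\int e^{i\Theta_z}d\nu\Big|^2.\tag{15}
$$

We have $0\le q\le1$ and $q(a,b)=q(b,a)=q(-a,b)$. Let $\mathcal T_a:L^2(\nu)\to L^2(dx)$ have the kernel $\exp i[\phi(z,x+a)-\phi(z,x)]$. Then

$$
\int q(a,b)\,db=\operatorname{tr}(\mathcal T_a\mathcal T_a^\dagger)^2.\tag{16}
$$

*One law.* We combine the trace argument of Welch [14] with a time–bandwidth count in the spirit of Landau and Pollak [15]. Normalize $\phi=B(z)\phi_1(x)$ so that $|B|\le1$ and $|\phi_1'|\le\pi m$.

For $0<a<\frac12$, restrict $x$ to $[-\frac12,\frac12-a)$, which can only decrease the trace in Eq. (16). The kernel is then $e^{iB(z)s(x)}$ with $|s|\le\pi ma$. The squared Hilbert–Schmidt norm of the restricted operator is $1-a$.

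Fix $0<\delta<1$. Take a smooth function $\chi$ equal to 1 on $[-1,1]$ and supported in $(-1-\delta,1+\delta)$. Expanding $\chi(B)e^{iBs}$ in a Fourier series on the latter interval gives, for $|B|\le1$,

$$
e^{iBs}=\sum_{k\in\mathbb Z}c(s-kd)\,e^{ikdB},\qquad d=\frac\pi{1+\delta},
$$

where $c$ is a Schwartz function depending only on $\delta$. Keeping the terms with $|kd|\le\pi ma+O_\delta(1)$ approximates the kernel uniformly within $\delta$ by a kernel of rank $r\le2(1+\delta)ma+C_\delta$.

The $r$ largest squared singular values thus sum to at least $(1-\delta^2)(1-a)$. The trace is at least the square of this sum divided by $r$. Hence

$$
g\ge2\int_0^{1/2}\frac{(1-\delta^2)^2(1-a)^2\,da}{2(1+\delta)ma+C_\delta}=\frac{(1-\delta^2)^2}{1+\delta}\,\frac{\log m-O_\delta(1)}{m}.
$$

Letting $\delta\to0$ proves the lower bound in Eq. (9).

*Arbitrary links.* Let $p(t)=\int|h_z(t)|^2d\nu$, a probability distribution on $\mathbb Z$, and put $\hat p(a)=\sum_tp(t)e^{2\pi iat}$. By Parseval's identity, $\hat p(a)$ is the matrix element of $\mathcal T_a$ between the constant functions. The trace in Eq. (16) is therefore at least $|\hat p(a)|^4$.

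Fix $A>0$. In Eq. (15) keep only the strips $|a|\le A/m$ and $|b|\le A/m$. They contribute equally, and their overlap has area $4A^2/m^2$. Thus

$$
mg\ge2\int_{-A}^A|\hat p(\xi/m)|^4d\xi-\frac{4A^2}m.\tag{17}
$$

By Eq. (4), the phase of the kernel is at most $\pi m|a|$ in modulus, except on a set of $x$ of measure $|a|$. For $|a|\le1/(2m)$ this gives $\operatorname{Re}\hat p(a)\ge\cos\pi ma-2|a|$. Equation (17) with $A=\frac12$ yields $mg\ge\frac34-O(1/m)$, as stated in (b).

Now let $\lambda\to0$. The mass of $p$ outside $[-m/2,m/2]$ is at most $3\lambda/2$. Every sequence of such links therefore has a subsequence along which the law of $t/m$ converges to a probability measure $f$ on $[-\frac12,\frac12]$. Letting $m\to\infty$ and then $A\to\infty$ in Eq. (17), we get $\liminf mg\ge2\int|\hat f|^4$ along this subsequence.

Convolving $f$ with a probability density of width $\delta$ does not increase this integral. The result is a density on an interval of length $1+\delta$, for which the integral is at least $\mu/(1+\delta)$ by scaling. Letting $\delta\to0$ proves Eq. (11). ∎

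## S4. Links attaining the bounds

*The parabolic law.* Let $h$ be the impulse response of $e^{i\pi yx^2}$ and $k(y)=\sum_t|h(t)|^4\le1$. For $y\ge1$, completing the square and bounding the tails of the Fresnel integral gives

$$
\sqrt y\,|h(t)|=\mathbf 1_{|t|<y/2}+O\Big(\frac{1}{1+\big||t|-y/2\big|/\sqrt y}\Big).
$$

Summing fourth powers, we obtain $k(y)=|y|^{-1}+O(|y|^{-4/3})$ for $|y|\ge1$.

Let $z_1(b),\dots,z_N(b)$ be the points where $B(z)=b$. Under the measure $G\,dz\,dz'$, the variable $B(z)-B(z')$ has the Lipschitz density

$$
\rho(y)=(2N)^{-2}\sum_{i,j}\int G\big(z_i(b+y),z_j(b)\big)\,db,
$$

where $b$ and $b+y$ range over $[-1,1]$. Therefore

$$
g=12\int\rho(y)k(my)\,dy=24\rho(0)\frac{\log m}m+O_N(1/m).
$$

Put $\sigma_b(z)=N^{-1}\#\{i:z_i(b)<z\}$. By the covariance interpretation of $G$, the number $2\rho(0)$ is the variance of $\sigma_b$ in $z$, averaged over uniform $b\in[-1,1]$.

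The difference $\sigma_b(z)-z$ has zero mean in $b$ for each $z$, and its mean square in $(b,z)$ is $1/(6N^2)$. Its integral over $z$ is zero for even $N$ and $\pm b/(2N^2)$ for odd $N$. Hence

$$
2\rho(0)=\frac1{12}+\frac1{6N^2}-\frac{\mathbf 1_{N\ \mathrm{odd}}}{12N^4}.
$$

This proves Eq. (10). Taking $N$ large completes the proof of Eq. (9).

In the next two constructions, $\phi$ is random and is constant in $z$ on each of $N$ equal segments. We write $\mathbb E$ for the average over the construction. Since $G\le\frac14$, pairs $z,z'$ in the same segment contribute at most $3/N$ to Eq. (8).

*Two laws.* Let $\phi_1,\phi_2$ be independent copies of

$$
\sum_{k\ge1}k^{-2}(\xi_k\cos2\pi kx+\xi_k'\sin2\pi kx),
$$

with independent standard normal coefficients. Each derivative $\phi_j'$ is a multiple of a Brownian bridge minus its mean, so it is bounded almost surely. Choose an absolute constant $A$ such that $\sup|\phi_1'|+\sup|\phi_2'|\le\pi A$ with probability at least $\frac12$. On this event the link

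$$
\phi=\frac mA\big(B_1\phi_1+B_2\phi_2\big),\qquad|B_1|,|B_2|\le1,
$$

has memory $m$. Take $N=\lceil m\rceil$, and choose $(B_1,B_2)$ uniformly in the square, independently on each segment.

The second differences $\Xi_j=\phi_j(x+a+b)-\phi_j(x+a)-\phi_j(x+b)+\phi_j(x)$ are independent centered Gaussians. For $|a|\le|b|\le\frac12$ their variance is

$$
16\sum_kk^{-4}\sin^2\pi ka\,\sin^2\pi kb\ge16a^2|b|.
$$

Indeed, at least $1/(8|b|)$ integers satisfy $\frac14\le k|b|\le\frac12$, and for them $\sin^2\pi kb\ge\frac12$ and $|\sin\pi ka|\ge2k|a|$.

For $z,z'$ in different segments, the average of $e^{i(\Theta_z-\Theta_{z'})}$ over the maps is

$$
\prod_{j=1,2}\Big(\frac{\sin(m\Xi_j/A)}{m\Xi_j/A}\Big)^2.
$$

As a function of $\Xi\in\mathbb R^2$, this is at most 1 and has integral $\pi^2A^2/m^2$. Bounding the Gaussian density by its maximum, we find

$$
\mathbb Eg\le\frac3m+2\iint_{|a|\le|b|}\min\Big(1,\frac{C}{m^2a^2|b|}\Big)da\,db\le\frac3m+\frac {C'}m\int_{-1/2}^{1/2}\frac{db}{\sqrt{|b|}}.
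$$

Since $g\ge0$, some realization with memory $m$ has $g\le2\,\mathbb Eg$. This proves (b).

*Arbitrary filters.* Fix $0<\delta<1$. Choose a probability density $f$ on $[-\frac{1-\delta}2,\frac{1-\delta}2]$ with $\int(f*f)^2\le(\mu+\delta)/(1-\delta)$.

Divide the band into $n=\lfloor m^{3/5}\rfloor$ equal cells. On cell $c$ take the phase $\theta_c+2\pi\tau_cx$. Here $\theta_c$ is uniform on the circle, $\tau_c/m$ has density $f$, and all these variables are independent.

On the first interval of length $1/m$ in each cell after the first, replace the phase by a linear ramp that joins the neighboring phases modulo $2\pi$. The ramp needs an increment of at most $\pi$, so Eq. (4) holds. Use independent copies of this filter on $N=\lceil m^2\rceil$ segments.

First ignore the ramps. For $z,z'$ in different segments, $h_{zz'}(t)$ is a sum of $n$ independent, rotation-invariant terms. Their squared moduli are $\mathcal F(t-\tau)/n$, where $\tau$ is a difference of two delays and

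$$
\mathcal F(t)=\frac{n\sin^2(\pi t/n)}{\pi^2t^2}
$$

is a probability density with Fourier transform $(1-n|\xi|)_+$. Consequently,

$$
\mathbb E|h_{zz'}(t)|^4\le2\big(\mathbb E\mathcal F(t-\tau)\big)^2+n^{-1}\,\mathbb E\big[\mathcal F(t-\tau)^2\big].
$$

Both terms have spectrum in $[-2/n,2/n]$, so for large $m$ their sums over integer $t$ equal their integrals. The density of $\tau$ has squared $L^2$ norm $m^{-1}\int(f*f)^2$, and convolution with $\mathcal F$ does not increase this norm. Thus

$$
\mathbb E\sum_t|h_{zz'}(t)|^4\le\frac2m\int(f*f)^2+\frac2{3n^2},
$$

and the last term is $o(1/m)$.

The ramps occupy a set of measure at most $n/m$. By the Hausdorff–Young inequality they change $h_{zz'}$ in the $\ell^4$ norm by at most $2(n/m)^{3/4}=o(m^{-1/4})$. Hence

$$
m\,\mathbb Eg\le\frac{2(\mu+\delta)}{1-\delta}+o(1).
$$

It remains to control the leakage. Without the ramps, $\mathbb E|h_z(t)|^2=\mathbb E\mathcal F(t-\tau_c)$, and its sum over $|t|>m/2$ is $O(n/(\delta m))$. The ramps change $h_z$ by at most $2\sqrt{n/m}$ in the $\ell^2$ norm. So $\mathbb E\lambda=O_\delta(m^{-2/5})$, and $\lambda\le m^{-1/5}$ with probability tending to one.

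Some realization on this event has $g\le(1+o(1))\,\mathbb Eg$. Letting $\delta\to0$ slowly with $m$ proves (c). ∎
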